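# Analogical Logic Program Synthesis with Transducer Similarities and Optimally Few Conjectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper strengthens the identification theorem of Sadohara and Haraguchi for analogical logic program synthesis. Their algorithm finds in the limit a correct program which is similar to a source program under one of finitely many symbol-wise mappings. We allow any computable family of mappings and give a randomized algorithm which converges on every run. Its expected number of conjectures is $O(\lambda)$, where $\lambda$ is the bit length of a shortest solution within the time bound, together with its mapping. This order is optimal, and every deterministic algorithm needs $2^{\Omega(\lambda)}$ conjectures in the worst case. For mappings computed by register transducers we show that similarity is decidable, so that every conjecture can be kept similar to the source. For top-down tree transducers with look-ahead the decision is PSPACE-complete. For general computable mappings it is undecidable, which answers a question of Sadohara and Haraguchi.

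## 1 Introduction

Our subject is Analogical Logic Program Synthesis (ALPS), in which a system receives examples and a source program, and looks for a correct program similar to the source. Sadohara and Haraguchi [12] call a target program similar to a source program when a mapping between ground atoms carries each inference step of the target to a step of the source. Extending Shapiro's model inference [16], they showed that a similar correct program can be identified in the limit, under a recursive bound on derivations [12, Theorem 15]. They later showed how to refute inappropriate similarities for a class of linear programs [13]. A different, algebraic notion of analogy between programs is studied in [2].

The identification theorem has two limitations. It gives no bound on the number of wrong conjectures. It also admits only finitely many mappings, namely those which rename symbols and permute or delete arguments. This restriction was made because the decidability of similarity for other mappings was open. To see what it excludes, consider

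$$\textit{visit}=\left\{\begin{array}{l}\texttt{visit([])}\leftarrow\\ \texttt{visit([leaf|L])}\leftarrow\texttt{visit(L)}\\ \texttt{visit([node(X,Y)|L])}\leftarrow\texttt{visit([X,Y|L])}\end{array}\right\}$$

and the source program

$$\textit{natural-number}=\left\{\begin{array}{l}\texttt{nn(0)}\leftarrow\\ \texttt{nn(s(X))}\leftarrow\texttt{nn(X)}\end{array}\right\}.$$

The first program counts down the tree nodes still to be visited, just as the second counts down a number. However, no renaming, permutation or deletion turns both recursive clauses of *visit* into instances of the recursive clause of the source.

Informally, we therefore study the following problem.

**Given**
- a source program $P$ and a possibly infinite family $\Phi$ of mappings, and
- positive and negative examples,

**Find** a correct program similar to $P$ under a member of $\Phi$, using as few conjectures as possible.

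The number of conjectures is well understood for numbered classes of recursive functions; see the survey [6]. Our algorithms use two ideas from that theory, the random choice of Podnieks and the majority vote of Bārzdiņš and Freivalds, together with time-bounded testing [3, 16]. The corresponding deterministic lower bound in [6] confines the learner to a specially constructed numbering. It does not apply to a learner which may output any logic program over the vocabulary. For logic programs, Jain and Sharma [7] obtained ordinal bounds for restricted classes with a bounded number of clauses.

The closest work on our decision problem concerns positive Boolean combinations of Herbrand equalities in flow graphs [10] and the equivalence of tree-to-string transducers [15]. We use the algebraic method of [15] to prove decidability. The polynomial space bound needs a different argument.

Firstly we introduce similarities defined by transducers, prove that they are decidable, and determine the exact complexity for top-down transducers. Secondly we give an ALPS algorithm with a linear expected number of conjectures, and prove that no algorithm does better and that deterministic ones do exponentially worse. All proofs are in the Appendix.

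## 2 Preliminaries

A logic program is a finite set of definite clauses. The head and the set of body atoms of a clause $C$ are $\mathrm{He}(C)$ and $\mathrm{Bo}(C)$. Target programs are written over a finite vocabulary $\langle\Sigma,\Pi\rangle$ of function and predicate symbols, and the source program over $\langle\Sigma',\Pi'\rangle$. As in [12], ground terms may also contain *special constants*, taken from a countably infinite set $\mathcal C$ and occurring in no program. The two Herbrand bases are $\mathrm B$ and $\mathrm B'$. We write $\mathrm T_Q$ for the immediate consequence operator of $Q$, $\mathrm M(Q)$ for its least Herbrand model, and $\mathcal D(\phi)$ for the domain of a partial mapping $\phi$.

A *position* in a term or atom is a sequence of argument numbers. The root has position $\varepsilon$, and $t|_\pi$ is the subterm at $\pi$. Constants have height $0$.

We fix a proof procedure and write $Q\vdash_t A$ if it derives $A$ from $Q$ within $t$ steps. We use only that this relation is decidable, is monotone in $t$, and holds for some $t$ iff $A\in\mathrm M(Q)$.

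An inference algorithm has an oracle for a set $M\subseteq\mathrm B$ and outputs programs from time to time, called its *conjectures*. It *identifies* a program in the limit if its conjectures converge to that program.

## 3 Similarities Defined by Transducers

We begin with the notion of similarity from [12].

**Definition 1.** An *abstraction mapping* is a partial mapping $\phi:\mathrm B\to\mathrm B'$. For $I\subseteq\mathrm B$, let $\phi(I)$ be the image of $I\cap\mathcal D(\phi)$. A program $Q$ is *similar to $P$ w.r.t. $\phi$* if $\phi(\mathrm T_Q(I))\subseteq\mathrm T_P(\phi(I))$ for all $I\subseteq\mathrm B$.

A ground clause $G$ is *covered* if $\mathrm{He}(G)\notin\mathcal D(\phi)$, or some ground instance $D$ of a clause of $P$ satisfies $\mathrm{He}(D)=\phi(\mathrm{He}(G))$ and $\mathrm{Bo}(D)\subseteq\phi(\mathrm{Bo}(G))$.

**Proposition 2** ([12, Proposition 6]). *$Q$ is similar to $P$ w.r.t. $\phi$ iff all ground instances of clauses of $Q$ are covered.*

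Our mappings read an atom from the leaves upward and keep pieces of output in registers. A *context of rank $r$* is a term built from $\Sigma'\cup\mathcal C$ and *holes* $y_1,\dots,y_r$, each hole occurring at most once.

**Definition 3.** A *register transducer* $\tau$ has a finite set $K$ of states and a finite set $R$ of registers, each with a rank. An *expression of rank $r$ over $m$ arguments* is built from $\Sigma'$, the holes $y_1,\dots,y_r$ (each at most once), and *calls* $\rho_j(e_1,\dots,e_l)$. Here $\rho\in R$ has rank $l$, $1\le j\le m$, and the $e_i$ are subexpressions. The transducer lists the following rules.

1. For each $m$-ary $f\in\Sigma$ and each $m$-tuple of states, it gives a state and, for each register, an expression of that register's rank over $m$ arguments.
2. It gives one such rule, with $m=0$, for all special constants. This rule may use a symbol $*$ for the constant being read.
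3. For each $m$-ary $p\in\Pi$ and each $m$-tuple of states, it gives either nothing or an atom $q(e_1,\dots,e_l)$, where $q\in\Pi'$ and the $e_i$ are expressions of rank $0$ over $m$ arguments.

The first two kinds of rules assign to each ground term $t=f(t_1,\dots,t_m)$ a state and contexts $\rho(t)$. The rule is selected by the states of the $t_j$, and a call $\rho_j(e_1,\dots,e_l)$ denotes $\rho(t_j)$ with its holes filled by the values of the $e_i$. Rules of the third kind then define an abstraction mapping. The transducer is *flat* if all registers have rank $0$.

Calls may be repeated and nested freely. Read from the root, a flat transducer is a deterministic top-down tree transducer with regular look-ahead [4]. A general one is a macro tree transducer with look-ahead which does not copy its parameters. Such macro tree transducers compute all MSO definable tree translations [5]. The symbol-abstraction mappings of [12] are computed by flat transducers with one state and one register.

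*Example 1.* Take one state and one register $\rho$ of rank $1$. Its expression is $\mathtt s(y_1)$ for `leaf`, $\mathtt s(\rho_1(\rho_2(y_1)))$ for `node`, $\rho_1(\rho_2(y_1))$ for the list constructor, and $y_1$ otherwise. Map `visit` to $\mathtt{nn}(\rho_1(\mathtt 0))$. Every ground instance of a clause of *visit* then becomes a ground instance of a clause of *natural-number*.

*Example 2.* The program with clauses `even([])` $\leftarrow$ and `even([A,B|L])` $\leftarrow$ `even(L)` is handled by a flat transducer. Put $\rho:=\sigma_2$ and $\sigma:=\mathtt s(\rho_2)$ for the list constructor, let both registers be $\mathtt 0$ otherwise, and map `even` to $\mathtt{nn}(\rho_1)$.

## 4 Decidability of the Similarities

Section 4 of [12] asks whether similarity w.r.t. a given mapping is decidable when the Herbrand base is infinite. Simple reductions show that it is not.

**Proposition 4.** *There are a program $P$ and a polynomial-time abstraction mapping $\phi$ such that similarity of a given $Q$ to $P$ w.r.t. $\phi$ is undecidable. Similarity is also undecidable for given flat transducers if predicate rules may test two registers for equality.*

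Without such tests, the whole class of Section 3 is decidable.

**Theorem 5.** *Given $P$, $Q$ and a register transducer computing $\phi$, it is decidable whether $Q$ is similar to $P$ w.r.t. $\phi$.*

**Theorem 6.** *For flat transducers this problem is PSPACE-complete. It is hard already for one state and a program $Q$ consisting of one unit clause.*

For symbol-abstraction mappings a subsumption test suffices [12, Theorem 14]. Here, different instances of one target clause may be covered by different source clauses. Moreover, repeated variables in a source clause compare outputs of unbounded size. We must therefore verify disjunctions of equations on infinitely many inputs. For Theorem 6 we reduce a counterexample to polynomially many branches of exponential length, and check it through short fingerprints of its outputs.

## 5 ALPS Algorithm

A family $\Phi$ of abstraction mappings is *computable* if it has a decidable set of names, and an algorithm which, given a name of $\phi$ and an atom $A$, decides whether $A\in\mathcal D(\phi)$ and, if so, computes $\phi(A)$. The choice of $\Phi$ is part of the bias, since it says which analogies are acceptable. The precise problem is the following.

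**Assume**
- an effective enumeration $\alpha_1,\alpha_2,\dots$ of $\mathrm B$,
- a decidable set $L_h$ of definite clauses over $\langle\Sigma,\Pi\rangle$,
- a total recursive function $h$ on $\mathrm B$, and a computable family $\Phi$.

**Given**
- a source program $P$ and an oracle for an unknown $M\subseteq\mathrm B$,

**Find** a *solution*: a program $Q\subseteq L_h$ with $\mathrm M(Q)=M$ which is similar to $P$ w.r.t. some $\phi\in\Phi$.

**Definition 7.** A *candidate* is a bit string spelling out a program $Q\subseteq L_h$, a name of some $\phi\in\Phi$, and a natural number $c$. It is *good* if $\mathrm M(Q)=M$, $Q$ is similar to $P$ w.r.t. $\phi$, and $Q\vdash_{h(A)+c}A$ for all $A\in M$.

Our main result is as follows.

**Theorem 8.** *Suppose that a good candidate exists, and let $\lambda$ be the least length of one. Algorithm 1, which is not told $\lambda$, has these properties.*

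1. *It identifies a solution in the limit for every outcome of its random choices. All its conjectures come from candidates of length less than $2\lambda$.*
2. *The expected number of its conjectures is at most $3\lambda+2\log_2\lambda+4$.*
3. *If the names of $\Phi$ are register transducers, every conjecture is similar to $P$ w.r.t. the mapping output with it. This holds even if no good candidate exists.*
4. *If these transducers are flat, its work space, apart from the assumed subroutines, is polynomial in $\lambda$, the size of $P$ and the size of the facts read.*

Theorem 15 of [12] is stated for $h$-easy models. Its algorithm tests the bound $h$ on the similar programs it conjectures. Hence, whenever it succeeds, its limit yields a good candidate with $c=0$. Theorem 8 thus covers every case in which that algorithm succeeds.

The algorithm calls a candidate $(Q,\phi,c)$ *refuted at stage $n$* if one of the following holds, and *alive* otherwise.

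- (a) For some $j\le n$, $\alpha_j\in M$ and $Q\nvdash_{h(\alpha_j)+c}\alpha_j$.
- (b) For some $j\le n$, $\alpha_j\notin M$ and $Q\vdash_n\alpha_j$.
- (c) One of the first $n$ ground instances of clauses of $Q$, in a fixed effective enumeration, is not covered.

For register transducers, (c) is replaced by the condition that $Q$ is not similar to $P$ w.r.t. $\phi$, which is tested by Theorem 5 or 6.

**Algorithm 1**

> $n\leftarrow0$, $\ell\leftarrow1$, and $w$ is undefined
> **repeat**
> &emsp;$n\leftarrow n+1$ and read whether $\alpha_n\in M$
> &emsp;**if** $w$ is undefined or refuted at stage $n$ **then**
> &emsp;&emsp;**while** no candidate of length at most $\ell$ is alive **do** $\ell\leftarrow2\ell$
> &emsp;&emsp;choose $w$ uniformly among the alive candidates of length at most $\ell$
> &emsp;&emsp;output the program and the mapping of $w$
> &emsp;**endif**
> **forever**

The next theorem shows that the linear order cannot be improved and that the random choice is necessary. It applies to all inference algorithms. They may ask arbitrary oracle queries and conjecture programs of any size over the vocabulary, similar or not. A program is *correct* if its least model is the unknown model.

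**Theorem 9.** *Let $P$ be natural-number, let $\Phi$ consist of the symbol-abstraction mappings with nonempty domain, and let $L_h$ consist of all definite clauses. There are a vocabulary, a total recursive $h$ and models $M_1,M_2,\dots$ such that $M_n$ has a good candidate of length $O(n)$. Moreover, for each algorithm the following hold for all $n$ in an infinite arithmetic progression.*

1. *If the algorithm is deterministic and identifies a correct program for $M_n$, it outputs at least $2^n-1$ distinct incorrect programs.*
2. *If it is randomized and does so with probability greater than $1/2$, the expected number of distinct incorrect programs it outputs is at least $(n\ln2-1)/2$.*

Part 1 applies in particular to the algorithms of [12] and [16]. Its proof uses atoms which explain each other cyclically. When cycles are excluded, there is a deterministic improvement as well.

Call $L_h$ *well-founded* if, for one well-founded order on $\mathrm B$, the body atoms precede the head in every ground instance of each of its clauses. If two clauses $C,C'$, renamed apart, have heads with a most general unifier $\sigma$, their *merge* is $(\mathrm{He}(C)\leftarrow\mathrm{Bo}(C),\mathrm{Bo}(C'))\sigma$. For example, the clauses whose body atoms are shorter than the head under every substitution form a well-founded language closed under merges.

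**Theorem 10.** *Let $L_h$ be well-founded and closed under merges, and let $\Phi$ be a finite family of register transducers. If a good candidate of length $\lambda$ exists, a deterministic algorithm identifies a solution with $O(|\Phi|\lambda)$ conjectures, all similar to $P$.*

Finally, part 3 of Theorem 8 does not extend to all computable families.

**Proposition 11.** *Take $P$ and $\Phi=\{\phi\}$ from Proposition 4. No algorithm both conjectures only similar programs on every oracle, and identifies a solution whenever some unit clause is a solution.*

## 6 Concluding Remarks

We have extended the identification theorem for ALPS to all computable families of mappings. Its worst-case cost is $\Theta(\lambda)$ expected conjectures, against $2^{\Omega(\lambda)}$ for deterministic algorithms. We have also shown that similarity is decidable for register transducers, PSPACE-complete for flat ones, and undecidable in general.

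These results do not make synthesis fast. Algorithm 1 inspects exponentially many candidates, and the programs output in Theorem 10 may be very large. The proof of Theorem 5 gives no complexity bound for transducers which are not flat, and we leave that complexity open.

## A Appendix

**Proof of Proposition 4.** Let $P=\{\mathtt{ok}\leftarrow\}$, over a vocabulary with a second atom $\mathtt{bad}$. Write $\bar e$ for the unary numeral of $e$. Let $\phi(p(\bar e,\bar t))=\mathtt{bad}$ if Turing machine $e$ halts on the empty input within $t$ steps, and let $\phi$ send all other atoms to $\mathtt{ok}$. Then $Q_e=\{p(\bar e,X)\leftarrow\}$ is similar to $P$ iff machine $e$ does not halt.

For the second claim, take an instance of Post's correspondence problem, with one unary symbol $f$ for each pair of words. Two registers start from the same constant, and the rule for $f$ prepends the two words of its pair, written with unary symbols. Send $p(t)$ to $\mathtt{bad}$ if the registers are equal and to $\mathtt{ok}$ otherwise. The program consisting of all clauses $p(f(X))\leftarrow$ is similar to $P$ iff the instance has no solution. □

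**Preparation for Theorems 5 and 6.** By Proposition 2 it suffices to treat one clause $C=A_0\leftarrow A_1,\dots,A_m$, with variables $X_1,\dots,X_v$. A *counterexample* is a grounding substitution $\theta$ such that $C\theta$ is not covered. "Polynomial" refers to the total size of $P$, $C$ and the transducer $\tau$, and "exponential" means at most $2^{\text{polynomial}}$.

Let $W$ consist of $\varepsilon$ and all contiguous subsequences of positions of atoms in $P$. This set has polynomial size and is closed under prefixes and suffixes. The *mark* of $\pi$ in a context or atom is the symbol or hole at $\pi$, except that all special constants have the mark $*$. If $\pi$ is not a position, its mark is "none".

The *shape* of $\theta$ records which $A_i\theta$ lie in $\mathcal D(\phi)$, and the marks of all $\pi\in W$ in their images. A *place* is a pair $(i,\pi)$ such that $\pi\in W\setminus\{\varepsilon\}$ is a position of $\phi(A_i\theta)$. Let $\mathrm{Diff}(\theta)$ be the set of pairs of places holding different terms. Fix a polynomial bound $k\ge2$ on the number of pairs of places.

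Consider a shape with the head in $\mathcal D(\phi)$. A *matching* takes a clause $D\in P$, assigns its head to $A_0$, and assigns each of its body atoms to some $A_i$ in the domain with $i\ge1$. Every non-variable symbol of $D$ must agree with the corresponding mark. A set $\Delta$ of pairs of places is *bad* for the shape if every matching sends two occurrences of some variable to a pair in $\Delta$. If the head is outside $\mathcal D(\phi)$, no set is bad.

Badness is decidable in polynomial space by trying all matchings, and supersets of bad sets are bad. By the definition of covering, $\theta$ is a counterexample iff $\mathrm{Diff}(\theta)$ is bad for its shape. Consequently:

> $(\ast)$ If $\theta$ is a counterexample, $\theta'$ has the same shape, and $\mathrm{Diff}(\theta')\supseteq\mathrm{Diff}(\theta)$, then $\theta'$ is a counterexample.

Fix a set $\mathcal C_0$ of $2k$ special constants.

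**Lemma 12.** *Every counterexample remains one after a suitable mapping of its special constants into $\mathcal C_0$.*

*Proof.* For each pair in $\mathrm{Diff}(\theta)$, choose a position where the two terms carry different symbols. At most $2k$ of these symbols are special constants. Take a mapping $\mathcal C\to\mathcal C_0$ which is injective on them. It commutes with $\phi$ and preserves both the shape and the chosen differences. Apply $(\ast)$. □

**Lemma 13.** *There is a transducer $\tau^+$ whose state on $t$ consists of the $\tau$-state of $t$ and the marks of all $\pi\in W$ in all $\rho(t)$. It has registers $\rho^\pi$ for $\rho\in R$ and $\pi\in W$, of the same rank as $\rho$. The register $\rho^\pi$ holds $\rho(t)|_\pi$, or a dummy constant if $\pi$ is not a position. Each rule of $\tau^+$ is computable in polynomial time from its symbol and argument states.*

*Proof.* Given the argument states and an expression $e$, we compute by recursion an expression $e^\pi$ for the part of its value at $\pi$, together with the mark there.

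- If $e=g(e_1,\dots,e_r)$, put $e^\varepsilon=e$, with mark $g$, and put $e^{l\pi}=e_l^\pi$ for $l\le r$. Holes and $*$ are treated as the case $r=0$. Other positions do not exist.
- Let $e=\rho_j(e_1,\dots,e_r)$. If $\pi=\pi'\pi''$ and $\pi'$ has the mark $y_l$ in $\rho(t_j)$, put $e^\pi=e_l^{\pi''}$. Otherwise put $e^\pi=\rho_j^\pi(e_1,\dots,e_r)$, with the mark of $\pi$ in $\rho(t_j)$.

Here $\rho$ is identified with $\rho^\varepsilon$. All positions consulted are in $W$, no hole is duplicated, and expressions do not grow. □

The same recursion applies to predicate rules. Composing rules gives the following.

> $(\dagger)$ The $\tau^+$-states of the $X_j\theta$ determine the shape of $\theta$. For fixed states, the term at each place is the value of a fixed, computable expression in the $\tau^+$-registers of the $X_j\theta$.

**Proof of Theorem 5.** By Lemma 12 we use only special constants from $\mathcal C_0$, so the output alphabet $\Gamma$ is finite. Extend the states of $\tau^+$ to record the left-to-right sequence of holes in each register. This sequence is determined by the rule and the sequences for the arguments. Discard unreachable states.

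In prefix notation, a register holds $u_0y_{i_1}u_1\cdots y_{i_p}u_p$ with $u_0,\dots,u_p\in\Gamma^*$. Each rule forms the new words by concatenating old words and letters. Read the letters as the nonzero digits in base $\beta=|\Gamma|+1$, and represent a word $u$ by $(\mathrm{val}(u),\beta^{|u|})$. The function $\mathrm{val}$ is injective, and
$$\mathrm{val}(uu')=\mathrm{val}(u)\beta^{|u'|}+\mathrm{val}(u').$$
After padding with empty words, every input term thus has a vector in a fixed $\mathbb Z^d$, and every rule is a polynomial map with integer coefficients. Let $V_\kappa$ be the set of vectors of terms with state $\kappa$.

For states $\kappa_1,\dots,\kappa_v$ and a set $\Delta$ bad for their shape, take the product, over the pairs in $\Delta$, of the differences of $\mathrm{val}$ at the two places. By $(\dagger)$ this is a polynomial in the vectors of the $X_j\theta$, which we call a *test polynomial*. There is no counterexample iff each of the finitely many test polynomials vanishes on its set $V_{\kappa_1}\times\dots\times V_{\kappa_v}$.

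As in [15], we run two searches in parallel. One looks for a counterexample. The other looks for sets $Z_\kappa\subseteq\mathbb R^d$, each defined by finitely many rational polynomial equations, such that

- every rule maps the product of the sets for its argument states into the set for its resulting state, and
- every test polynomial vanishes on the corresponding product of sets.

These conditions are decidable by Tarski's decision procedure for the reals. They imply $V_\kappa\subseteq Z_\kappa$ by induction on terms, and so exclude a counterexample.

Conversely, suppose there is no counterexample. Let $Z_\kappa$ be the common zero set of the rational polynomials vanishing on $V_\kappa$. Finitely many of them suffice, by Hilbert's basis theorem. A real polynomial vanishing on $V_\kappa\subseteq\mathbb Z^d$ also vanishes on $Z_\kappa$, as one sees by expanding its coefficients in a basis over $\mathbb Q$. Replacing one factor at a time, it follows that a polynomial vanishing on a product of sets $V_\kappa$ vanishes on the product of the sets $Z_\kappa$. Apply this to the test polynomials, and to the defining polynomials composed with the rules. Both conditions follow, so one of the searches halts. □

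Theorem 6 needs two further lemmas. The first is a quantitative form of the fact that chain conditions on equations survive disjunction; compare [11] and the treatment of finite-valued transducers in [14].

**Lemma 14.** *Let $x_1,\dots,x_p$ be $n$-tuples of ground terms. For each $i$, let $E_i$ be a list of at most $k$ term equations in $n$ variables, all false at $x_i$. Suppose that for all $j<i$ some member of $E_i$ is true at $x_j$. Then $p<k^{k(n+2)}$.*

*Proof.* Colour each pair $j<i$ by the index in $E_i$ of an equation true at $x_j$. If $p\ge k^{k(n+2)}$, the standard bound in Ramsey's theorem gives a monochromatic set $i_0<\dots<i_{n+1}$. We obtain equations $e_1,\dots,e_{n+1}$ such that $e_r$ is true at $x_{i_0},\dots,x_{i_{r-1}}$ and false at $x_{i_r}$.

Solve $e_{n+1},e_n,\dots,e_1$ successively by unification. No step fails, because $x_{i_0}$ satisfies all the equations. No step is trivial, because $x_{i_r}$ satisfies $e_{r+1},\dots,e_{n+1}$ but not $e_r$. Hence each of the $n+1$ steps eliminates one of the $n$ variables, a contradiction. □

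The second lemma adapts the doubling construction of isolating weights used in [1, 9].

**Lemma 15.** *Consider at most $b$ function symbols of arity at most $b$, where $b\ge2$. There is a family of functions $\mathrm{fp}$ on ground terms, with parameters and values of $b^{O(1)}$ bits, such that*

1. *$\mathrm{fp}(f(t_1,\dots,t_r))$ is computable in time $b^{O(1)}$ from the parameters, $f$ and the $\mathrm{fp}(t_l)$;*
2. *for each subterm-closed set $S$ with $|S|\le2^b$, some member of the family is injective on $S$.*

*Proof.* The parameters are positive integers $q_0,\dots,q_b,z,q$. For $0\le d\le2^b$ and $1\le l\le b$, put
$$w_0(d,l)=1,\qquad w_{j+1}(d,l)=2^{b+1}q_j\,w_j(d,l)+(2^{bd+l}\bmod q_j),$$
and let $w=w_{b+1}$. Give the symbols distinct numbers $\mathrm{no}(f)\in\{1,\dots,b\}$. For $t=f(t_1,\dots,t_r)$ and $d=\min(\mathrm{height}(t),2^b)$, define
$$F_t(Z)=bd+\mathrm{no}(f)+\sum_{l=1}^rZ^{w(d,l)}F_{t_l}(Z),\qquad \mathrm{fp}(t)=(d,\;F_t(z)\bmod q).$$
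Part 1 follows by modular exponentiation.

For part 2, form a directed multigraph on $S\times S$ and a sink. If $t$ and $u$ have the same root symbol and the same height $d$, then for each argument number $l$ there is an edge labelled $(d,l)$ from $(t,u)$ to $(t_l,u_l)$. Otherwise there is an unlabelled edge of weight $0$ from $(t,u)$ to the sink.

Give $(t,u)$ the level $1+\mathrm{height}(t)\le2^b$, and the sink the level $0$. Levels strictly decrease along edges. A path is therefore determined by its endpoints and its set of labels, and hence by its endpoints and its *code* $\sum2^{bd+l}$, the sum being over its labels. Codes have $2^{O(b)}$ bits.

We choose the $q_j$ so that any two vertices with levels in one interval $[a2^j,(a+1)2^j)$, $a\in\mathbb N$, are joined by at most one $w_j$-lightest path. This is trivial for $j=0$. Assume it for $j$, and take two vertices in one such interval of length $2^{j+1}$. If they lie in the same half, there is at most one $w_j$-lightest path. Otherwise a $w_j$-lightest path is determined by its edge between the halves, because the parts before and after that edge are lightest paths within a half.

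So there are $2^{O(b)}$ such paths in total. Multiply the differences of the codes of any two distinct ones with common endpoints. The product is nonzero and has $2^{O(b)}$ bits, so some prime $q_j$ of $O(b)$ bits does not divide it. Along any path the residues in the definition of $w_{j+1}$ sum to less than $2^{b+1}q_j$. Hence every $w_{j+1}$-lightest path is $w_j$-lightest. Among the latter, the sums of residues differ modulo $q_j$. This proves the claim for $j+1$.

Thus $w$-lightest paths are unique throughout the graph. For distinct $t,u\in S$, there is a path from $(t,u)$ to the sink, obtained by descending into distinct arguments. Expanding the recursion gives
$$F_t-F_u=\sum_{\gamma}Z^{w(\gamma)}(F_{t_\gamma}-F_{u_\gamma}),$$
where $\gamma$ ranges over the paths from $(t,u)$ to the sink, and $(t_\gamma,u_\gamma)$ is the vertex before the sink. Each difference on the right has a nonzero constant term, since the two terms differ in root symbol or height. The unique lightest path therefore gives $F_t\ne F_u$.

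The product of all these $F_t-F_u$ is a nonzero polynomial of degree $2^{O(b^2)}$. It has a positive integer non-root $z$ of $O(b^2)$ bits. Its value at $z$ has $2^{O(b^2)}$ bits, so some prime $q$ of $O(b^2)$ bits does not divide it. These parameters separate $S$. □

**Proof of Theorem 6.** (upper bound) Suppose a counterexample exists. We construct one that can be checked in polynomial space.

*Step 1: bounding the height.* Let $\theta$ be a counterexample of least total size. On a branch of one of its terms, take nested subterms $t_1,\dots,t_p$ with the same $\tau^+$-state, listed from the innermost outward.

Replacing the occurrence of $t_i$ by any term $t$ with that state preserves the shape. Since $\tau^+$ is flat, composing its rules along the branch and using $(\dagger)$ turns each pair in $\mathrm{Diff}(\theta)$ into a term equation in the $n=|R||W|$ registers of $t$. All these equations are false for $t=t_i$. For $t=t_j$ with $j<i$, one of them is true, by minimality and $(\ast)$.

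Lemma 14 gives $p<k^{k(n+2)}$. As $\tau^+$ has exponentially many states, the terms of $\theta$ have exponential height.

*Step 2: bounding the branching.* In the images $\phi(A_i\theta)$, select all positions belonging to $W$. For each pair in $\mathrm{Diff}(\theta)$, select also two positions, at the same relative position below the two places, which carry different symbols. This selects polynomially many positions.

Trace each selected position down from the root of $A_i\theta$. Either its symbol is written by the rule of $\tau$ at the current node, or it lies in the value of one call $\rho_j$, and we continue at the $j$-th child. This yields a branch. The symbol at the selected position depends only on the symbols on that branch and the $\tau$-states of the children of its nodes.

Choose a representative term for each reachable $\tau$-state, so that arguments of representatives are representatives. The usual reachability computation provides such a choice. In each $X_j\theta$, keep the nodes met by a traced branch in any occurrence of $X_j$. Replace each maximal subterm without kept nodes by the representative of its state.

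The $\tau$-states at the remaining nodes are unchanged. So are membership in $\mathcal D(\phi)$ and all selected symbols. Since $W$ is closed under prefixes, the shape is unchanged, and $(\ast)$ gives a counterexample. Apply Lemma 12 to it and call the result $\theta'$.

The terms of $\theta'$ consist of polynomially many branches of exponential length, with at most $|K|$ different representatives attached. Hence the atoms $A_i\theta'$ have exponentially many distinct subterms. Every subterm of $\rho(f(t_1,\dots,t_r))$ is the value of a subexpression of the rule used, or a subterm of a register of some $t_j$. The same holds for predicate rules. Thus the set $S$ of all terms occurring in the images $\phi(A_i\theta')$ satisfies $|S|\le2^b$ for a fixed polynomial $b$. Take $b$ also to bound the size and the arities of the output alphabet.

*Step 3: the procedure.* Guess parameters for Lemma 15. The *summary* of a term consists of its $\tau^+$-state and the values of $\mathrm{fp}$ on its $\tau^+$-registers. Keep polynomially many slots for summaries. Repeatedly guess a symbol of $\Sigma\cup\mathcal C_0$ and filled slots for its arguments, compute the resulting summary by Lemmas 13 and 15, and store it in a guessed slot.

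Finally, assign a stored summary to each $X_j$ and evaluate the atoms of $C$. This gives a shape and the set $\Delta$ of pairs of places with different fingerprints. Accept if $\Delta$ is bad.

All summaries come from actual terms, and different fingerprints imply different terms. Hence acceptance implies that a counterexample exists. Conversely, $\theta'$ can be evaluated with one slot per representative and one per branch. With parameters injective on $S$, we get $\Delta=\mathrm{Diff}(\theta')$ and accept. By Savitch's theorem, the problem is in PSPACE.

(lower bound) It is PSPACE-complete to decide whether given deterministic finite automata $\mathcal A_1,\dots,\mathcal A_r$ accept a common word [8]. Write words as unary terms ending in $\mathtt{nil}$. Use one transducer state, and one register for each state of each automaton.

On $\mathtt{nil}$, the register of an automaton state $q$ holds $\mathtt{yes}$ if $q$ is accepting and $\mathtt{no}$ otherwise. On special constants it holds $\mathtt{no}$. On a letter $a$ it copies the argument's register for the $a$-successor of $q$. Map $p(t)$ to an $r$-ary atom listing the registers of the initial states.

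Let $P$ have $r$ unit clauses, the $i$-th with $\mathtt{no}$ as its $i$-th argument and distinct variables elsewhere. Then $\{p(X)\leftarrow\}$ is similar to $P$ iff there is no common word. □

**Proof of Theorem 8.** A refuted candidate stays refuted, and the stage at which it is first refuted does not depend on the random choices. By Proposition 2, a candidate is never refuted iff it is good.

Hence $\ell$ never exceeds the least power of two which is at least $\lambda$, so $\ell<2\lambda$. No candidate is chosen twice. Every run therefore has a last choice, which is never refuted and so is good. This proves part 1.

For part 2, put $\eta_m=\sum_{i=1}^m1/i$. Suppose a choice is made among $m$ alive candidates. We claim that the expected number of choices from then on with the current $\ell$, including this one, is at most $\eta_m$. List the candidates by decreasing stage of refutation, with the good ones first. If the $i$-th is chosen and later refuted, at most $i-1$ of them are then alive. By induction, the expectation is at most
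$$1+\frac1m\sum_{i=1}^m\eta_{i-1}=\eta_m.$$
Since $m<2^{\ell+1}$, we have $\eta_m\le2+\ell\ln2$. There are at most $\log_2\lambda+2$ possible values of $\ell$, and their sum is less than $4\lambda$. As $4\ln2<3$, part 2 follows.

Part 3 holds because only alive candidates are output. For part 4, the alive candidates need not be stored. One pass counts them, and a second pass finds the one with a randomly chosen index. Each similarity test takes polynomial space by Theorem 6. □

**Proof of Theorem 9.** Let $\Sigma$ consist of a constant $\mathtt{nil}$ and unary symbols $\mathtt a,\mathtt b$. Let $\Pi$ consist of a binary $\mathtt{go}$ and a five-place $\mathtt{run}$. Ground terms ending in $\mathtt{nil}$ are *words*, and $\bar x=\mathtt a^x(\mathtt{nil})$. For a given $n\ge1$, the $2^n$ words of length $n$ are *keys*.

*Machines.* We use deterministic two-stack machines with configurations $(\bar q,u,v)$, where $q$ is a control state and $u,v$ are words. An instruction is a rewrite rule $(\bar q,l,r)\to(\bar q',l',r')$ between term patterns, whose right side uses only variables of its left side. On input $(n,x)$ a machine starts in $(\bar0,\bar n,\bar x)$. It *emits* $u$ whenever it passes through a configuration $(\bar1,u,v)$. If it halts, its value is the set of words emitted. Turing machines computing finite sets of words can be compiled effectively into this form, so Kleene's recursion theorem applies to these machines.

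*The models.* We shall define a machine $U$ which halts on each $(n,x)$ and emits a nonempty set $\mathcal K_x$ of keys, with $\mathcal K_0\supseteq\mathcal K_1\supseteq\cdots$. *Round $x$* consists of the atoms
$$\mathtt{go}(\bar x,i),\qquad\mathtt{run}(\bar x,i,\bar q,u,v),$$
where $i\in\mathcal K_x$ and $(\bar q,u,v)$ occurs in the computation of $U$ on $(n,x)$. Let $F_x$ be the finite union of the rounds before $x$, and $M_n$ the union of all rounds.

For a program $H$, let $\mathrm{key}_x(H)$ be the second argument of the first atom of $\mathrm T_H(F_x)\setminus F_x$ in the enumeration of $\mathrm B$, if there is one. Its existence and value are computable from $H$ and $F_x$. Indeed, matching clause bodies against $F_x$ presents $\mathrm T_H(F_x)$ as the set of ground instances of finitely many atoms, and a non-ground atom always has an instance outside $F_x$.

Enumerate all inference algorithms as oracle Turing machines with fair coins, which write their queries symbol by symbol. Let $e$ be the exponent of $2$ in $n$. Each $e$ arises in this way for an infinite arithmetic progression of $n$. Starting with the set $\mathcal K_{-1}$ of all keys, define $\mathcal K_x$ as follows.

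1. Simulate algorithm $e$ for $x$ steps with oracle $F_x$, on all $2^x$ coin sequences. Let the random variable $H_x$ be its latest conjecture, if any.
2. Call a program $H$ *hit in round $y$* if $\mathrm{key}_y(H)$ is a key deleted in round $y$. For $i\in\mathcal K_{x-1}$, compute the probability $p_i$ that $H_x$ exists, was not hit in an earlier round, and has $\mathrm{key}_x(H_x)=i$.
3. If $|\mathcal K_{x-1}|>1$ and $\sum_ip_i\ge1/2$, obtain $\mathcal K_x$ by deleting the first key with the greatest $p_i$. Otherwise put $\mathcal K_x=\mathcal K_{x-1}$.

Given a description of any machine $U$, this procedure computes $\mathcal K_0,\dots,\mathcal K_x$ using only the computations of $U$ on $(n,y)$ with $y<x$. The recursion theorem supplies a $U$ which carries out the procedure with its own description and emits $\mathcal K_x$. By induction on $x$, it always halts.

*Short solutions.* For a key $i$, let $Q_{n,i}$ be
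$$\begin{array}{l}
\mathtt{go}(\mathtt{nil},i)\leftarrow\\
\mathtt{go}(\mathtt a(X),i)\leftarrow\mathtt{go}(X,i)\\
\mathtt{run}(X,I,\bar0,\bar n,X)\leftarrow\mathtt{go}(X,I)\\
\mathtt{run}(X,I,\bar q',l',r')\leftarrow\mathtt{run}(X,I,\bar q,l,r)\quad\text{for each instruction of }U\\
\mathtt{go}(\mathtt{nil},J)\leftarrow\mathtt{run}(\mathtt{nil},I,\bar1,J,V)\\
\mathtt{go}(\mathtt a(X),J)\leftarrow\mathtt{go}(X,J),\ \mathtt{run}(\mathtt a(X),I,\bar1,J,V).
\end{array}$$
Its length is $O(n)$, because $U$ is fixed. It is similar to *natural-number* under the symbol-abstraction mapping which sends $\mathtt{go}$ to $\mathtt{nn}$ with its first argument, sends $\mathtt a,\mathtt b$ to $\mathtt s$ and $\mathtt{nil}$ to $\mathtt 0$, and is undefined on $\mathtt{run}$.

Every $Q_{n,i}$ derives all of $M_n$. The first four lines derive each computation of $U$ under the key $i$. The last two then derive $\mathtt{go}(\bar x,j)$ for all $j\in\mathcal K_x$, by induction on $x$. The remaining atoms follow by the third and fourth lines. If $i$ is never deleted, every clause is also true in $M_n$, so $\mathrm M(Q_{n,i})=M_n$. At least one such $i$ exists.

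An atom of $M_n$ determines $n$ through its second argument, and membership in $M_n$ is decidable uniformly in $n$. For $A\in M_n$, let $h(A)$ be the least $t$ such that $Q_{n,i}\vdash_tA$ for all keys $i$. Put $h(A)=0$ for atoms in no $M_n$. Then $h$ is total recursive, and $M_n$ has a good candidate of length $O(n)$.

*Counting conjectures.* An atom of round $y$ has more than $y$ symbols. Thus $F_x$ and $M_n$ agree on every query written within $x$ steps, and the simulation is faithful to the run on $M_n$.

Let $H$ be correct. Then $\mathrm T_H(F_x)\subseteq M_n$. Also $\mathrm T_H(F_x)\not\subseteq F_x$, since otherwise $\mathrm M(H)$ would be finite. Hence $\mathrm{key}_x(H)$ is the key of an atom in a round $y\ge x$, and so lies in $\mathcal K_x$. In particular, a correct program is never hit.

Suppose algorithm $e$ converges to a correct program with probability greater than $1/2$. Then for all large $x$, the conjecture $H_x$ is correct with probability greater than $1/2$, and so $\sum_ip_i>1/2$. Deletions therefore continue until one key remains.

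When a key is deleted from a set of $m$ keys in round $x$, the conjecture $H_x$ is hit for the first time with probability at least $1/(2m)$. Programs first hit in different rounds are distinct and incorrect. Their expected number among the conjectures is therefore at least
$$\sum_{m=2}^{2^n}\frac1{2m}\ge\frac{n\ln2-1}2.$$
For a deterministic algorithm, each of these $2^n-1$ probabilities is $1$. □

**Proof of Theorem 10.** The merge of $C$ and $C'$ has the operator $I\mapsto\mathrm T_{\{C\}}(I)\cap\mathrm T_{\{C'\}}(I)$. If the heads do not unify, this intersection is empty. By distributivity, the operators of programs in $L_h$ are effectively closed under pointwise intersection, as well as under union.

Hence, for a nonempty finite set $Y$ of candidates, we can construct $Q_Y\subseteq L_h$ such that $A\in\mathrm T_{Q_Y}(I)$ iff $A\in\mathrm T_Q(I)$ for the programs $Q$ of more than half of the candidates in $Y$. If all these programs are similar to $P$ w.r.t. one $\phi$, then so is $Q_Y$, by Definition 1.

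Take $\ell=1,2,4,\dots$, and for each $\ell$ take the mappings $\phi\in\Phi$ in turn. Let $Y$ be the set of alive candidates of length at most $\ell$ naming $\phi$. While $Y$ is nonempty, output $Q_Y$, read facts until at least half of $Y$ is refuted, and replace $Y$ by its alive part.

Each pair $(\ell,\phi)$ causes at most $\ell+1$ conjectures, and a pair with a good candidate is never left. So there are $O(|\Phi|\lambda)$ conjectures.

In the final $Y$, more than half of the candidates are good, and their programs satisfy $\mathrm T_Q(M)=M$. Therefore $\mathrm T_{Q_Y}(M)=M$. By induction along the well-founded order, $\mathrm T_{Q_Y}$ has only one fixpoint. Thus $\mathrm M(Q_Y)=M$. □

**Proof of Proposition 11.** Suppose such an algorithm exists. Take $Q_e$ from the proof of Proposition 4 and a special constant $c$. Run the algorithm with the decidable oracle $\mathrm M(Q_e)$, on all coin sequences, and search for a conjecture $H$ with $p(\bar e,c)\in\mathrm M(H)$.

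If machine $e$ does not halt, then $Q_e$ is a solution and the search succeeds. Conversely, suppose it succeeds. As $c$ does not occur in $H$, every $p(\bar e,\bar t)$ lies in $\mathrm M(H)$. Since $H$ is similar to $P$, none of these atoms is mapped to $\mathtt{bad}$, so machine $e$ does not halt. This would make non-halting recursively enumerable, a contradiction. □
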